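# Telling Task Conflict from Forgetting in Continual Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a continual learner on its past tasks is the sum of noise, task conflict, and an avoidable remainder, which we call forgetting. We determine how finely the last two terms can be measured from data. Consider $T$ regression tasks with $s$-sparse coefficients in $\mathbb R^p$, $n$ observations per task, and unknown covariance and noise level. Put $\ell=\log(1+p/(s^2T))$. The smallest detectable conflict has order $\frac sn(\ell+\sqrt\ell)$, even when no task can be learned by itself. When $n\gtrsim s\log p$, and outside one narrow parameter range, the smallest detectable forgetting has order $\frac sn(\ell/T+\sqrt{\ell/T})$. Additional tasks therefore expose forgetting at once, but barely help with conflict until $T\approx p/s^2$. Both thresholds are attained without revisiting data. Conflict can be measured optimally in polynomial time. For forgetting, unknown covariance creates a computational transition at $nT\approx s^2$, which we locate through an algorithm and a nearly matching low-degree lower bound.

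## 1 Introduction

A continual learner may do badly on earlier tasks for two reasons. The tasks may disagree, so that every single predictor does badly. Alternatively, a good single predictor may exist and the learner may have lost it. The first problem calls for task-specific predictors, and the second for better retention.

Guo, Li and Xue (2026) make this distinction exact for sparse regression. Their score-preserving continual Lasso (SP-CL) transmits the pooled curvature and score. Their identities for Overall performance and backward transfer (BWT) separate a *task conflict* term from the squared distance to the best single predictor. Both terms involve the unknown coefficients, so the identities do not yet say what can be diagnosed on an observed stream.

The closest statistical theory concerns one or two tasks. Ingster, Tsybakov and Verzelen (2010) find the detection boundary for one sparse regression. Verzelen and Gassiat (2018) and Kong and Valiant (2018) estimate explained variance. Charbonnier, Verzelen and Villers (2015) and Gao and Wang (2022) compare two regressions. With many tasks, Maity, Sun and Banerjee (2019) and Li and Li (2026) estimate shared or individual coefficients. Collier and Dalalyan (2017) estimate a sum of vectors, most of which vanish. Table 1 places our problem among these.

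**Table 1.** Closest earlier settings.

| Work | Tasks | Object of study |
|---|---|---|
| Ingster et al.; Verzelen–Gassiat | one | signal strength |
| Charbonnier et al.; Gao–Wang | two | equality of coefficients |
| Collier–Dalalyan | many, mostly null | sum of Gaussian means |
| Guo et al. | many | population identities for conflict and forgetting |
| This paper | many | detection thresholds for conflict and forgetting |

Three obstacles arise with many tasks.

*First, conflict looks like noise.* Weak effects that change from task to task inflate the residual variance without revealing their locations.

*Second, the best single predictor is much less sparse than the tasks.* It can have $sT$ nonzero entries. The usual Lasso bound is then $s\log p/n$, which does not improve with $T$.

*Third, the covariance is unknown.* Correlations can conceal the coordinates that tasks share.

This leads to the question we study:

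> *How small a conflict, and how small an amount of forgetting, can be detected from the stream itself?*

We give three answers.

- **Conflict.** We find the minimax threshold for every batch size $n\ge5$ and attain it with a simple statistic (Theorems 1 and 3).
- **Forgetting.** We find a threshold smaller by a factor of at least $\sqrt T$. The test remains valid under arbitrary conflict (Theorems 2 and 3). In general, neither threshold is attainable from pooled statistics (Proposition 1).
- **Computation.** With $N=nT$, the forgetting threshold is attained in time $Np^{O(1+s^2\log^3p/N)}$. Statistics of degree below order $s^2\log p/N$ lose a factor $\sqrt{T\wedge\log p}$, and a polynomial-time method loses no more (Corollary 1 and Theorem 4).

## 2 Problem Setup and Evaluation

**Data and protocol.** Tasks $j=1,\dots,T$ arrive in order, where $2\le T\le p$ and $p\ge3$. Task $j$ supplies $n\ge5$ observations
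$$y_{ji}=x_{ji}^\top\beta_j+\varepsilon_{ji},\qquad \|\beta_j\|_0\le s,\quad\|\beta_j\|_2\le1 .$$
The supports are arbitrary. Raw batches cannot be revisited.

**Condition 1 (Design and noise).** All covariate vectors and errors are independent, centered, and have sub-Gaussian norm at most $\kappa$, where $\kappa\ge2$. The covariates have a common covariance $\Sigma$ with eigenvalues in $[1/\kappa,\kappa]$.

This is the design condition of Guo et al. Neither $\Sigma$ nor the noise variances are known, and $\Sigma^{-1}$ need not be sparse.

**Conflict and forgetting.** Write $\|v\|_\Sigma^2=v^\top\Sigma v$ and $w^\star=T^{-1}\sum_j\beta_j$. The average mean squared error of a predictor $b$ is the average noise variance plus $\mathsf{TC}+\mathsf{FG}(b)$, where
$$\mathsf{TC}=\frac1T\sum_j\|\beta_j-w^\star\|_\Sigma^2,\qquad \mathsf{FG}(b)=\|b-w^\star\|_\Sigma^2 .$$
These are also the two terms subtracted in the BWT identity of Guo et al. (Proposition 2). We use "forgetting" for all the loss that a better single predictor would remove, whatever its cause.

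The audited predictor satisfies $\|b\|_2\le1$ and is independent of the audited data. For example, it may be trained on a separate share of each batch. It may be dense, and it may be named after the stream ends.

**Resolution.** Fix $\delta\in(0,1/4)$. Constants $c,C$ depend only on $(\kappa,\delta)$ unless stated otherwise. A statistic $\widehat Q$ *resolves $Q$ at scale $\psi$* if, for every stream in the model,
$$\mathbb P\{C^{-1}Q-C\psi\le\widehat Q\le CQ+C\psi\}\ge1-\delta .$$
Such a statistic tests $Q=0$ against $Q>2C^2\psi$. It also determines $Q$ up to a constant factor once $Q$ exceeds a multiple of $\psi$.

Set $N=nT$, $L=\log p$, $\ell=\log(1+p/(s^2T))\le L$, and
$$\psi_{\rm TC}=\frac sn\big(\ell+\sqrt\ell\big),\qquad \psi_{\rm FG}=\frac sn\Big(\frac\ell T+\sqrt{\frac\ell T}\Big),\qquad \psi_{\rm fast}=\frac{sL}{n\sqrt T}.$$
Our lower bounds use the null stream $P_0$, in which all covariate entries and responses are independent $N(0,1)$. Under $P_0$, both $\mathsf{TC}$ and $\mathsf{FG}(0)$ vanish.

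## 3 Auditing with Taskwise Scores

### 3.1 What pooling erases

The SP-CL state encodes $\sum_jX_j^\top X_j$ and $\sum_jX_j^\top Y_j$. These are functions of the pooled sample with its task labels removed. The next result limits every audit based on that sample.

**Proposition 1 (Pooling hides both terms).** *Let $sT\le p^{1/3}$ and $\rho^2=\min\{1/2,\ sTL/(36n)\}$. There is a prior on Gaussian streams with*
$$\Sigma=I,\qquad \mathsf{TC}=(1-1/T)\rho^2,\qquad \mathsf{FG}(0)=\rho^2/T,$$
*under which the unlabeled pooled sample has $\chi^2$-divergence at most $e^{2p^{-1/6}}-1$ from its law under $P_0$.*

Appendix B contains the proof. When $n\ge sTL$, pooled audits miss conflict of order $sTL/n$ and forgetting of order $sL/n$. We therefore retain a few score vectors from each task.

### 3.2 Measuring conflict

Split each batch into five folds $(X_j^{f},Y_j^{f})$ of size $m=\lfloor n/5\rfloor$, and put $S_j^f=m^{-1/2}(X_j^f)^\top Y_j^f$. For $j<k$, let $A_{jk}^f=S_j^f-S_k^f$. One fold selects coordinates, and two others measure the signal on them:
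$$U_{jk}=\{i:|A_{jk,i}^1|\ge\tau\},\qquad \widehat{\mathsf{TC}}=\frac1{mT^2}\sum_{j<k}\ \sum_{i\in U_{jk}}A_{jk,i}^2A_{jk,i}^3 .\tag{1}$$
Superscripts in (1) index folds. Take $\tau=0$ if $\ell\le1$, and $\tau=C\sqrt\ell$ otherwise. In the trivial case $\ell>1$ and $s\ell>n$, output zero instead.

**Theorem 1 (Conflict).** *Under Condition 1, $\widehat{\mathsf{TC}}$ resolves $\mathsf{TC}$ at scale $\psi_{\rm TC}$. It takes $O(Np+T^2p)$ operations.*

The proof is in Appendix A.2. The scale agrees with the Gaussian sequence rate of Collier, Comminges and Tsybakov (2017) for $sT$ signals among $pT$ coordinates. The theorem shows that this rate survives an unknown covariance, an unknown noise level, and batches far smaller than $s$.

### 3.3 Measuring forgetting

Now assume $n\ge C_0sL$ for a large constant $C_0$. We screen each coordinate by its total energy across tasks. If coordinate $i$ is active in $k_i$ tasks, then
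$$\Big(\sum_j\beta_{ji}\Big)^2\le k_i\sum_j\beta_{ji}^2,\qquad \sum_ik_i\le sT .$$
Low-energy coordinates therefore carry little of $w^\star$ in total.

**Taskwise correction.** Let $\widetilde\beta_j$ be the Lasso on fold 1 of task $j$, with penalty $C\sqrt{L/m}$, truncated to its $s$ largest entries. Let $V$ be a matrix determined by the first folds, with $\|V\|_{\rm op}\le\kappa$. Define
$$R_j^f=m^{-1/2}(X_j^f)^\top(Y_j^f-X_j^f\widetilde\beta_j),\qquad Z_j^{(f)}=\sqrt m\,\widetilde\beta_j+VR_j^f,$$
$$\widehat g^{(f)}=\frac1{mT}\sum_j(X_j^f)^\top(Y_j^f-X_j^fb).$$
The vectors $Z_j^{(f)}$ are rescaled debiased Lasso estimates, as in Javanmard and Montanari (2014).

**Screening.** If $\ell\le1$, set $U=[p]$. Otherwise put $M=L+\sqrt{T\ell}$ and $\lambda=C\sqrt{L/N}$. Let $U$ consist of:

1. the coordinates with $\widehat E_i:=\sum_jZ_{ji}^{(2)}Z_{ji}^{(3)}>C_1M$, for a large constant $C_1$;
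2. the coordinates with $|\widehat g_i^{(2)}|>2\lambda$;
3. the $sT$ largest coordinates of $b$ in absolute value.

The first rule is a form of group thresholding, as used by Collier and Dalalyan (2017). The statistic is
$$\widehat{\mathsf{FG}}=\sum_{i\in U}\widehat g_i^{(4)}\widehat g_i^{(5)}+\|b_{U^c}\|_2^2 .\tag{2}$$
Its accuracy depends on $V$ through
$$\eta(V)=\sup\{|u^\top(V\Sigma-I)v|:\ u,v\text{ are }2s\text{-sparse unit vectors}\}.$$

**Theorem 2 (Forgetting).** *Assume Condition 1 and $n\ge C_0sL$. If $\ell\le1$, then $\widehat{\mathsf{FG}}$ resolves $\mathsf{FG}(b)$ at scale $\psi_{\rm FG}$. If $\ell>1$ and $\mathbb P\{\eta(V)\le\eta\}\ge1-\delta/2$, it resolves $\mathsf{FG}(b)$ at scale*
$$\psi_{\rm FG}+\frac{sL}N+\eta\,\psi_{\rm fast}.$$

The proof is in Appendix A.3.

**Learning $V$.** When $N\ll p$, the matrix $\Sigma^{-1}$ cannot be estimated in operator norm. We can nevertheless learn a matrix that acts like it between sparse vectors.

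**Lemma 1 (Sparse calibration).** *Assume Condition 1 and $n\ge C_0sL$, and let $1\le k\le s$. One pass over the first-fold covariates, with $O(p^2)$ stored numbers and $Np^{O(k)}$ operations, produces $V$ such that $\|V\|_{\rm op}\le\kappa$ and, with probability at least $1-\delta/2$,*
$$\eta(V)\le Cs\sqrt{L/(kN)} .$$

The construction in Appendix A.4 uses Blackwell's (1956) approachability strategy with an exponential potential (Cesa-Bianchi and Lugosi, 2006). Deshpande et al. (2018) also build debiasing matrices online, for adaptively collected data.

**Corollary 1 (Resolution and running time).** *Assume Condition 1 and $n\ge C_0sL$.*

*(a) With $V=I$, forgetting is resolved at scale $\psi_{\rm fast}$ in polynomial time.*

*(b) Suppose that $\ell\le1$, or $T\ge L^2$, or $s\le p^{1/2-\gamma}$ for a fixed $\gamma>0$, on which constants may then depend. Forgetting is resolved at scale $\psi_{\rm FG}$ in time $Np^{O(k)}$, where $k=\min\{s,\lceil s^2L^3/N\rceil\}$. If $\Sigma$ is known, polynomial time suffices.*

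**Algorithm 1 (Continual audit).**

1. At task $j$, store $S_j^f$ for $f=1,2,3$, the pilot $\widetilde\beta_j$, and $R_j^f$ for $f=2,3$.
2. Update the sums of $(X_j^f)^\top X_j^f$ and $(X_j^f)^\top Y_j^f$ for $f=2,4,5$.
3. Feed the first-fold covariates to Lemma 1 and discard the batch.
4. After task $T$, evaluate (1) and (2).

The state has $O(pT+p^2)=O(p^2)$ entries, the same order as that of SP-CL.

## 4 Statistical Limits

The following bounds apply even to an auditor that keeps all raw data and knows that $\Sigma=I$.

**Theorem 3 (Minimax lower bounds).** *Let $p\ge p_0(\delta)$. For each alternative below, every test of $P_0$ has type I error plus worst-case type II error at least $1-\delta$.*

*(a) Gaussian streams with $\Sigma=I$ and $\mathsf{TC}\ge c(\psi_{\rm TC}\wedge1)$.*

*(b) Gaussian streams with $\Sigma=I$ and $\mathsf{FG}(0)\ge c\,\psi_{\rm FG}$, provided $n\ge sL$.*

Appendix B proves this by the second-moment method, as in Ingster et al. (2010). The proof uses the fact that the noise level is unknown. Table 2 combines the upper and lower bounds.

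**Table 2.** Minimax detection thresholds, when they are below one. The second row assumes $n\ge C_0s\log p$.

| | $s^2T\le p^{1-\gamma}$ | $s^2T\ge p$ |
|---|---|---|
| Conflict | $s\log p/n$ | $\sqrt{pT}/N$ |
| Forgetting | $s(\log p+\sqrt{T\log p})/N$ | $\sqrt p/N$ |

**Rate interpretation.** In the left column, any number of tasks reveals conflict no better than two tasks do. Forgetting behaves differently. For $T\le\log p$, it is detectable at $s\log p/N$, the shared-coefficient rate, even if the tasks are unrelated. After that, the threshold falls as $T^{-1/2}$ until $T\approx p/s^2$, and then as $T^{-1}$.

## 5 Computational Limits under Unknown Covariance

The algorithm of Corollary 1(b) is no longer polynomial when $N\ll s^2$. We show that this reflects a barrier for a broad class of statistics.

Let $\mathcal V_D$ be the span of the functions in $L^2(P_0)$ that depend on all the responses and on at most $D$ columns of the stacked design. It contains every polynomial of degree at most $D$. Lower bounds against such classes are standard evidence of computational hardness (Hopkins, 2018; Kunisky, 2024). They are not lower bounds against all efficient algorithms.

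**Theorem 4 (Low-degree barrier).** *Let $T\ge4$, $n\ge sL$, $sT\le p^{1/3}$, and $1\le D\le s^2L/(12N)$. There is a mixture $P_1$ of Gaussian streams, each with $\frac34I\preceq\Sigma\preceq\frac54I$ and $\mathsf{FG}(0)\ge c\,\psi_{\rm fast}$, such that*
$$(\mathbb E_1f-\mathbb E_0f)^2\le\big(e^{2p^{-1/6}}-1\big)\operatorname{Var}_0f\qquad\text{for all }f\in\mathcal V_D .$$

In this regime, $\psi_{\rm fast}/\psi_{\rm FG}\asymp\sqrt{T\wedge L}$. As $T$ and $p$ grow, the hidden forgetting is thus well above the statistical threshold. The theorem matches Corollary 1(a) in scale. Its degree $D$ matches the exponent in Corollary 1(b) up to a factor $L^2$.

The construction in Appendix C identifies tasks with the points of an affine plane and shared features with its lines. Correlations with private features then erase the taskwise energy of the shared ones.

The exponent $s^2/N$ is familiar from sparse PCA (Berthet and Rigollet, 2013; Ding et al., 2024). Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) hide a single regression signal in an ill-conditioned covariance. Here the condition number is at most $5/3$, and the gap comes from having many tasks.

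## 6 Conclusion

Conflict and forgetting enter a continual learner's loss side by side, but they have different detection thresholds, and only forgetting shows a computational barrier. Both thresholds can be attained with a state of the same order as that of SP-CL, provided that it retains taskwise scores.

Our procedures use $s$, $T$ and $\kappa$, and they measure each term up to a constant factor. One range remains open. If $\ell>1$, $T<\log^2p$ and $s=p^{1/2-o(1)}$, our upper bound for forgetting keeps the term $sL/N$ and may exceed the lower bound by a logarithmic factor.

## References

- Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.
- Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*
- Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
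- Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. *COLT*.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Charbonnier, C., Verzelen, N. and Villers, F. (2015). A global homogeneity test for high-dimensional linear regression. *Electron. J. Stat.*
- Collier, O., Comminges, L. and Tsybakov, A. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*
- Collier, O. and Dalalyan, A. (2017). Minimax estimation of a multidimensional linear functional in sparse Gaussian models and robust estimation of the mean. arXiv:1712.05495.
- Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.
- Ding, Y., Kunisky, D., Wein, A. and Bandeira, A. (2024). Subexponential-time algorithms for sparse PCA. *Found. Comput. Math.*
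- Gao, F. and Wang, T. (2022). Two-sample testing of high-dimensional linear regression coefficients via complementary sketching. *Ann. Statist.*
- Guo, J., Li, R. and Xue, L. (2026). Score-preserving continual Lasso under task shift. arXiv:2610.32708.
- Hopkins, S. (2018). *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University.
- Ingster, Y., Tsybakov, A. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.*
- Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR*.
- Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents. *COLT*.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Kunisky, D. (2024). Low coordinate degree algorithms I. Preprint.
- Li, X. and Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.
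- Maity, S., Sun, Y. and Banerjee, M. (2019). Communication-efficient integrative regression in high-dimensions. arXiv:1912.11928.
- Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. *IEEE Trans. Inf. Theory*.
- Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*.

## A Proofs for the Audits

### A.1 Elementary bounds

Let $A,A'$ be independent vectors with common mean $\mu$ and covariances at most $vI$. Expanding around $\mu$ gives, for a fixed set $U$,
$$\operatorname{Var}\langle A_U,A'_U\rangle\le v^2|U|+2v\|\mu_U\|_2^2 .\tag{3}$$

Next let $\xi_j=m^{-1/2}\sum_{l\le m}\zeta_{jl}$, where the $\zeta_{jl}$ are independent, centered, and have sub-exponential norm at most $C$. For a fixed vector $a$ and $0<x\le9m$, Bernstein's inequality gives
$$\mathbb P\Big\{\Big|\sum_ja_j\xi_j\Big|>C\|a\|_2\sqrt x\Big\}\le2e^{-x}.\tag{4}$$
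Every unit projection of a centered taskwise score below has this form, because a product of two sub-Gaussian variables is sub-exponential. In particular, these scores have covariance at most $CI$.

Finally, $s^2T\ell\ge\log(1+p)>1$, so $1/N\le\psi_{\rm FG}\le\psi_{\rm TC}$. Hence, for all $\epsilon>0$ and $Q\ge0$,
$$\sqrt{Q/N}\le\epsilon Q+\psi_{\rm FG}/\epsilon .\tag{5}$$
We also use $pe^{-\ell}\le s^2T$, and $p\le2s^2T\ell$ when $\ell\le1$.

Each proof intersects a bounded number of events. Constants are chosen so that their failure probabilities sum to at most $\delta$.

### A.2 Proof of Theorem 1

In the trivial case, $\psi_{\rm TC}>1$ and $\mathsf{TC}\le\kappa$, so zero is a valid output. In all other cases, $\ell\le n\le9m$. Recall that
$$\mathsf{TC}=T^{-2}\sum_{j<k}\|\beta_j-\beta_k\|_\Sigma^2 .$$

**Step 1 (Conditional mean).** Fix a pair and drop its subscripts. Let $d=\beta_j-\beta_k$, with support $J$, so $|J|\le2s$. Each $A^f$ has mean $\mu=\sqrt m\,\Sigma d$. Since $\|\mu_J\|_2\|d\|_2\ge\langle\mu,d\rangle=\sqrt m\|d\|_\Sigma^2$,
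$$\kappa^{-1}m\|d\|_\Sigma^2\le\|\mu_J\|_2^2\le\|\mu\|_2^2\le\kappa m\|d\|_\Sigma^2 .$$
If $\ell\le1$, every coordinate is selected. Otherwise, $i\notin U$ implies $\mu_i^2\le2\tau^2+2(A_i^1-\mu_i)^2$. In both cases, $\mathbb E\|\mu_{J\setminus U}\|_2^2\le Cs\ell$.

Given the first folds, the mean of $\widehat{\mathsf{TC}}$ is $\overline Q=(mT^2)^{-1}\sum_{j<k}\|(\mu_{jk})_{U_{jk}}\|_2^2$. Markov's inequality, applied to the total missed mass, gives
$$\kappa^{-1}\mathsf{TC}-Cs\ell/n\le\overline Q\le\kappa\,\mathsf{TC}$$
with probability at least $1-\delta/2$.

**Step 2 (Fluctuation).** If $\ell>1$, a selected coordinate has $|\mu_i|\ge\tau/2$ or $|A_i^1-\mu_i|\ge\tau/2$. By (4),
$$\mathbb E|U|\le4\|\mu\|_2^2/\tau^2+2pe^{-\ell}.$$
Thus $\mathbb E|U|\le C(\|\mu\|_2^2+s^2T\ell)$. This bound also holds when $\ell\le1$.

Given the first folds, the terms of (1) from disjoint pairs are independent. Each pair meets fewer than $2T$ pairs. By (3),
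$$\mathbb E(\widehat{\mathsf{TC}}-\overline Q)^2\le\frac{CT}{m^2T^4}\sum_{j<k}\big(s^2T\ell+\|\mu_{jk}\|_2^2\big)\le C\Big(\frac{s^2\ell}{n^2}+\frac{\mathsf{TC}}N\Big).$$
Chebyshev's inequality and (5) finish the proof. ∎

### A.3 Proof of Theorem 2

Write $F=\mathsf{FG}(b)$, $\Delta=w^\star-b$, and $g=\Sigma\Delta$. Then $\|g\|_2^2\le\kappa F$ and $\|\Delta\|_2^2\le\kappa F$. Each $\widehat g^{(f)}$ has mean $g$ and covariance at most $CI/N$.

Given folds 1–3, the statistic has mean
$$\overline F=\|g_U\|_2^2+\|b_{U^c}\|_2^2 .$$
By (3), its conditional variance is at most $C(|U|/N^2+F/N)$.

If $\ell\le1$, then $\overline F=\|g\|_2^2\in[F/\kappa,\kappa F]$ and $|U|\le2s^2T\ell$. Chebyshev's inequality and (5) prove the claim. Assume from now on that $\ell>1$.

**Step 1 (Pilots).** We use the standard Lasso bound (Bickel, Ritov and Tsybakov, 2009; Rudelson and Zhou, 2013; also Theorem 2(a) of Guo et al.). Under Condition 1, with $m\ge CsL$ and the stated penalty, the $\ell_2$ error is at most $C\sqrt{sL/m}$ with probability at least $1-\delta/(20p)$. Truncation to $s$ entries at most doubles this error.

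Since $T\le p$, we may condition on first folds for which $\eta(V)\le\eta$ and all the $2s$-sparse vectors $d_j=\beta_j-\widetilde\beta_j$ satisfy
$$\|d_j\|_2\le C\sqrt{sL/n}\le1 .$$
For $f=2,3$ we then have
$$Z_j^{(f)}=\nu_j+\xi_j^{(f)},\qquad \nu_j=\sqrt m(\beta_j+e_j),\qquad e_j=(V\Sigma-I)d_j .$$
The $\xi_j^{(f)}$ are independent and centered, and their coordinates satisfy (4). With $J_j=\operatorname{supp}\beta_j$,
$$m\|e_j\|_2^2\le CsL,\qquad \|(e_j)_{J_j}\|_1\le\sqrt s\,\eta\|d_j\|_2\le C\eta s\sqrt{L/n}.\tag{6}$$
By (4) and a union bound, we may also restrict to the event $\|\widehat g^{(2)}-g\|_\infty\le\lambda$.

**Step 2 (Few coordinates are selected).** Put $E_i=\sum_j\nu_{ji}^2$. At most $sT$ coordinates lie in $\bigcup_jJ_j$. By (6), the remaining coordinates have total energy at most $CsTL$. Since $M\ge L$, at most $CsT$ coordinates have $E_i>M$.

Fix a coordinate with $E_i\le M$. By (4), the variables $\xi_{ji}^{(2)}$ truncated at $C\sqrt m$ are sub-Gaussian. Truncation changes one of them with probability at most $2Te^{-m}\le2e^{-\ell}$. Bernstein's inequality for the squares therefore gives
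$$\sum_j(\xi_{ji}^{(2)})^2\le C(T+\ell)$$
with probability at least $1-3e^{-\ell}$. Now write
$$\widehat E_i=E_i+\sum_j\nu_{ji}\xi_{ji}^{(2)}+\sum_jZ_{ji}^{(2)}\xi_{ji}^{(3)} .$$
Apply (4) with $x=\ell$ to both sums, conditioning on fold 2 for the second. With probability at least $1-7e^{-\ell}$,
$$\widehat E_i\le M+C\sqrt{(M+T+\ell)\ell}\le C_1M .$$
The first screening rule thus selects at most $CsT+7pe^{-\ell}\le Cs^2T$ coordinates in expectation.

The second rule selects only coordinates with $|g_i|>\lambda$, of which there are at most $CNF$. The third selects $sT$ coordinates. By Markov's inequality, we may assume
$$|U|\le C(s^2T+NF).\tag{7}$$

**Step 3 (Little signal is missed).** By (3), $\operatorname{Var}\widehat E_i\le C(T+E_i)$. If $E_i\ge2C_1M$, Chebyshev's inequality and $T\le M^2$ give
$$E_i\,\mathbb P\{i\notin U\}\le C(T+E_i)/E_i\le CM .$$
The same bound is immediate for smaller $E_i$.

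Decompose $w^\star=w'-w''$, where
$$w'=\frac1T\sum_j(\beta_j+e_j)_{J_j},\qquad w''=\frac1T\sum_j(e_j)_{J_j}.$$
Let $k_i=|\{j:i\in J_j\}|$. By Cauchy–Schwarz, $(w_i')^2\le k_iE_i/(mT^2)$. Since $\sum_ik_i\le sT$, we get $\mathbb E\|w'_{U^c}\|_2^2\le CsM/N$. By Markov's inequality and (6), we may assume
$$\|w'_{U^c}\|_2^2\le CsM/N,\qquad \lambda\|w''\|_1\le C\eta\,\psi_{\rm fast}.\tag{8}$$

**Step 4 (Comparison with $F$).** The vector $w^\star$ is $sT$-sparse, and $U$ contains the $sT$ largest entries of $b$. Hence $\|b_{U^c}\|_2\le\|\Delta\|_2$, and $\overline F\le2\kappa F$.

Conversely, $\|g_{U^c}\|_\infty\le3\lambda$, so
$$\begin{aligned}F&=\langle g_U,\Delta\rangle-\langle g,b_{U^c}\rangle+\langle g,w'_{U^c}\rangle-\langle g,w''_{U^c}\rangle\\&\le C\sqrt F\,\big(\overline F^{1/2}+\|w'_{U^c}\|_2\big)+3\lambda\|w''\|_1 .\end{aligned}$$
Together with (8), this gives $F\le C(\overline F+sM/N+\eta\,\psi_{\rm fast})$.

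By (7) and Chebyshev's inequality, $|\widehat{\mathsf{FG}}-\overline F|\le C(s\sqrt T/N+\sqrt{F/N})$ with the required probability. The claim follows from (5) and $sM/N\le\psi_{\rm FG}+sL/N$. ∎

### A.4 Proofs of Lemma 1 and Corollary 1

**Construction.** For each support of size $k$, take a $1/4$-net of its unit sphere. Let $\mathcal X$ consist of the matrices $\pm uv^\top$, with $u,v$ in the union of these nets. We can arrange $\log|\mathcal X|\le CkL$.

Let $x_1,\dots,x_{n'}$ be the first-fold covariates, where $n'=mT\ge kL$. Put $\theta=c\sqrt{kL/n'}$ for a small constant $c$. Starting from $\Theta_0=0$, set
$$Q_t=\sum_{\Xi\in\mathcal X}e^{\theta\langle\Xi,\Theta_{t-1}\rangle}\Xi,\qquad W_t=-\kappa O_t,\qquad \Theta_t=\Theta_{t-1}+W_tx_tx_t^\top-I .$$
Here $Q_t=O_t(Q_t^\top Q_t)^{1/2}$ is a polar decomposition with $O_t$ orthogonal. Output $V=\sum_tW_t/n'$. The norm, storage and time bounds are immediate.

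**Drift.** Although $W_t$ is chosen without knowing $\Sigma$, the bound $\Sigma\succeq I/\kappa$ gives
$$\langle Q_t,W_t\Sigma-I\rangle=-\kappa\operatorname{tr}\{(Q_t^\top Q_t)^{1/2}\Sigma\}-\operatorname{tr}Q_t\le-\|Q_t\|_*-\operatorname{tr}Q_t\le0 .$$
Given the past, $h_t(\Xi)=\langle\Xi,W_tx_tx_t^\top-I\rangle$ has sub-exponential norm at most $C$. Therefore
$$\mathbb E_{t-1}e^{\theta h_t(\Xi)}\le1+\theta\,\mathbb E_{t-1}h_t(\Xi)+C\theta^2 .$$
For $\Phi_t=\sum_\Xi e^{\theta\langle\Xi,\Theta_t\rangle}$, the last two displays give $\mathbb E_{t-1}\Phi_t\le(1+C\theta^2)\Phi_{t-1}$. Thus $\mathbb E\Phi_{n'}\le e^{CkL}$. By Markov's inequality, with probability at least $1-\delta/4$,
$$\max_\Xi\langle\Xi,\Theta_{n'}\rangle\le C\sqrt{n'kL}.$$

**Passage to $\Sigma$.** The difference
$$n'\langle\Xi,V\Sigma-I\rangle-\langle\Xi,\Theta_{n'}\rangle=\sum_t\{\mathbb E_{t-1}h_t(\Xi)-h_t(\Xi)\}$$
is a martingale whose moment generating function at $\theta$ is at most $e^{C\theta^2n'}$. A union bound shows that it is at most $C\sqrt{n'kL}$ for all $\Xi$, with probability at least $1-\delta/4$.

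Passing from the nets to the spheres costs a factor of two. Hence $|u^\top(V\Sigma-I)v|\le C\sqrt{kL/N}$ for all $k$-sparse unit vectors. A $2s$-sparse unit vector splits into at most $3s/k$ disjoint $k$-sparse pieces, whose norms sum to at most $\sqrt{3s/k}$. This gives $\eta(V)\le C(s/k)\sqrt{kL/N}$ and proves Lemma 1. ∎

**Proof of Corollary 1.** For (a), note that $\eta(I)\le C$ and $\psi_{\rm FG}+sL/N\le3\psi_{\rm fast}$.

For (b), only the case $\ell>1$ needs proof. If $T\ge L^2$, then $L\le\sqrt{T\ell}$. If $s\le p^{1/2-\gamma}$, then $2\gamma L\le\ell+\log T\le\ell+\sqrt{T\ell}$. In either case, $sL/N\le C\psi_{\rm FG}$.

If $k=s$, Lemma 1 gives $\eta\le C/\sqrt T$, so $\eta\psi_{\rm fast}\le CsL/N$. Otherwise it gives $\eta\le C/L$, so $\eta\psi_{\rm fast}\le Cs/(n\sqrt T)\le C\psi_{\rm FG}$. For known $\Sigma$, take $V=\Sigma^{-1}$, which has $\eta=0$. ∎

## B Proofs of the Statistical Lower Bounds

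Let $\mathcal L_A$ be the density of $N(0,I+A)$ relative to $N(0,I)$. If $\|A\|_{\rm op},\|A'\|_{\rm op}<1$, a Gaussian integral gives
$$\mathbb E_0[\mathcal L_A\mathcal L_{A'}]=\det(I-AA')^{-1/2}.\tag{9}$$

In this appendix, $\Sigma=I$, all coefficients are nonnegative with $\|\beta_j\|_2^2\le1/2$, and the noise variance is $1-\|\beta_j\|_2^2$. For one observation $(x,y)$, (9) equals $(1-\langle\beta,\beta'\rangle)^{-1}$. With two independent draws from a prior, its mixture therefore satisfies
$$1+\chi^2\le\mathbb E\exp\Big(2n\sum_j\langle\beta_j,\beta_j'\rangle\Big).\tag{10}$$
We use $\mathrm{TV}\le\sqrt{\chi^2}$, and $(1+x)^\epsilon-1\le\epsilon x$ for $x\ge0$ and $\epsilon\in(0,1)$.

### B.1 Proof of Theorem 3(a)

Let $r=\min\{s,\lfloor\sqrt{p/T}\rfloor\}$ and $x=p/(r^2T)\ge1$. Form $r$ disjoint groups of $q=\lfloor p/r\rfloor$ coordinates. Independently for each task and group, give one uniformly chosen coordinate the value $a$, where
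$$a^2=\min\Big\{\frac1{2r},\ \frac{\epsilon\log(1+x)}{2n}\Big\}.$$
By (10),
$$1+\chi^2\le\Big(1+\frac{e^{2na^2}-1}q\Big)^{rT}\le\exp(\epsilon xrT/q)\le e^{2\epsilon}.$$

Under this prior,
$$\mathsf{TC}=(1-1/T)ra^2-T^{-2}\sum_{j\ne k}\langle\beta_j,\beta_k\rangle .$$
The subtracted term is nonnegative and has mean at most $ra^2/q$. Hence $\mathsf{TC}\ge ra^2/4$ except with probability $4/q\le8/\sqrt p$. Conditioning on this event changes the mixture by at most $8/\sqrt p$ in total variation.

If $s^2T\le p$, then $r=s$ and $\log(1+x)=\ell\ge\log2$. Otherwise, $\ell<1$ and $r\ge\frac12\sqrt{p/T}\ge\frac12s\sqrt\ell$. In both cases, $ra^2\ge c\epsilon(\psi_{\rm TC}\wedge1)$. Take $\epsilon$ small and $p$ large. ∎

### B.2 Proof of Theorem 3(b)

The prior now makes the tasks draw from a common hidden dictionary. Form $r$ groups of $K$ blocks each. Put $B=rK$, and give each block $q=\lfloor p/B\rfloor$ coordinates. Mark one uniformly chosen coordinate in every block. Independently for each task and group, choose one block uniformly and give its marked coordinate the value $a$.

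Choose the parameters as follows.

- If $s^2T\le p$, take $r=s$, $K=\max\{1,\lfloor\sqrt{T/(2\ell)}\rfloor\}$, and $\Lambda=\ell$.
- Otherwise, take $r=\min\{s,\lfloor\sqrt p\rfloor\}$, $K=\lfloor\sqrt p/r\rfloor$, and $\Lambda=\log2$.

In both cases,
$$K^2\le T,\qquad \Lambda\le\log(1+p/B^2),\qquad B\Lambda\ge cN\psi_{\rm FG}.$$
Set $a^2=\epsilon\Lambda K^2/(4N)$. Then $ra^2\le sL/(4n)\le1/2$. Moreover, $2na^2\le1$ unless $K=1$.

Suppose that two draws have the same mark in $h$ blocks of a given group. Averaging over the tasks' choices, this group contributes to (10) the factor
$$\Big(1+\frac h{K^2}(e^{2na^2}-1)\Big)^T\le e^{4hNa^2/K^2}=e^{\epsilon\Lambda h}.$$
For $K>1$, this uses $e^x-1\le2x$ on $[0,1]$. For $K=1$, it holds directly because $h\in\{0,1\}$.

The total number of common marks is $\mathrm{Bin}(B,1/q)$. Therefore
$$1+\chi^2\le\exp\{B(e^{\epsilon\Lambda}-1)/q\}\le e^{2\epsilon}.$$
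Finally, $w^\star$ has at most $B$ nonzero entries and $\ell_1$ norm $ra$. Every draw thus satisfies
$$\mathsf{FG}(0)\ge\frac{r^2a^2}B=\frac{\epsilon B\Lambda}{4N}\ge c\epsilon\,\psi_{\rm FG}.$$
Take $\epsilon$ small. ∎

### B.3 Proof of Proposition 1

Give each task $s$ private blocks of $q=\lfloor p/(sT)\rfloor$ coordinates. In each block, give one uniformly chosen coordinate the value $a=\rho/\sqrt s$. The coefficients are orthogonal, which yields the stated values of $\mathsf{TC}$ and $\mathsf{FG}(0)$.

List the observations in uniformly random order. Let $j(l)$ be the task of observation $l$, and let $\pi$ be a uniform permutation of $[N]$. By (9),
$$\begin{aligned}1+\chi^2&=\mathbb E\prod_l\big(1-\langle\beta_{j(l)},\beta'_{j(\pi l)}\rangle\big)^{-1}\\&\le\mathbb E\prod_l\big(1+2\langle\beta_{j(l)},\beta'_{j(l)}\rangle\mathbf 1\{j(\pi l)=j(l)\}\big).\end{aligned}$$
Any $k$ of these indicators all equal one with probability at most $n^k(N-k)!/N!\le(e/T)^k$. Expanding the product gives
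$$1+\chi^2\le\mathbb E\exp\Big(\frac{2en}T\sum_j\langle\beta_j,\beta'_j\rangle\Big)\le\exp\Big(\frac{sT}q\,e^{2ena^2/T}\Big).$$
Since $sT/q\le2p^{-1/3}$ and $2ena^2/T\le L/6$, the claim follows. ∎

## C Proof of Theorem 4

**Step 1 (An affine plane of tasks).** The hypotheses imply $s\ge12T$. Choose a prime $K\in[\sqrt T/2,\sqrt T]$. Put $h=\lfloor s/(2K+2)\rfloor$ and $r=h(K+1)$, so that $s/4\le r\le s/2$.

Identify $K^2$ of the tasks with the points of $\mathbb F_K^2$, and set the other coefficients to zero. In Steps 1 and 2, sums and averages run over these active tasks.

Create $h$ shared coordinates for each affine line and $r$ private coordinates for each active task. This template has $B=rK+rK^2\le sT$ coordinates. Let $u_j$ equal $r^{-1/2}$ on the coordinates of the $K+1$ lines through $j$, and zero elsewhere. Let $v_j$ equal $r^{-1/2}$ on the private coordinates of $j$, and zero elsewhere. Denote their averages by $\bar u$ and $\bar v$.

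Each line contains $K$ points, so $\bar u$ equals $1/(K\sqrt r)$ on every shared coordinate. Thus $\|\bar u\|_2^2=\langle\bar u,u_j\rangle=1/K$. Two distinct points lie on exactly one line, so
$$\langle u_j-\bar u,\ u_k\rangle=\langle u_j-\bar u,\ u_k-\bar u\rangle=\frac K{K+1}\big(\mathbf 1\{j=k\}-K^{-2}\big).\tag{11}$$

**Step 2 (A covariance that conceals sharing).** Define
$$\Gamma=\sum_j(u_j-\bar u)v_j^\top,\qquad \Sigma=I-\tfrac14(\Gamma+\Gamma^\top),\qquad \beta_j=\rho\,(v_j+u_j/4),$$
where $\rho^2=sL/(96n)$.

By (11), $\|\Gamma\|_{\rm op}\le1$. Since $\Gamma$ maps private coordinates to shared ones, $\|\Sigma-I\|_{\rm op}\le1/4$. Every entry of $\Sigma-I$ has magnitude at most $1/(4r)\le1/s$.

Each $\beta_j$ is $s$-sparse and has norm below one. Moreover,
$$\mathsf{FG}(0)\ge\frac34\Big(\frac{K^2}T\Big)^2\frac{\rho^2}{16K}\ge c\,\psi_{\rm fast}.$$

Put $\alpha=K/(16(K+1))$. By (11),
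$$g_j:=\Sigma\beta_j=\rho\{\bar u/4+(1-\alpha)v_j+\alpha\bar v\}.$$
The shared part of $g_j$ no longer depends on the task. Checking shared and private coordinates separately gives
$$\sum_jg_{ji}^2\le\rho^2/r\le4\rho^2/s\qquad\text{for every }i .\tag{12}$$

Give task $j$ Gaussian noise of variance $1-\|\beta_j\|_\Sigma^2$. Its observations $(x,y)$ then have covariance $I+A_j$, where
$$A_j=\begin{pmatrix}\Sigma-I&g_j\\g_j^\top&0\end{pmatrix},\qquad \|A_j\|_{\rm op}\le\tfrac12 .$$
For inactive tasks, $g_j=0$.

**Step 3 (Small sets carry little information).** For a set $H$ of template coordinates, let $\mathcal L_H$ be the likelihood ratio of $(Y,X_H)$ against $P_0$. We use (9) and the bound $\det(I-A^2)^{-1/2}\le e^{\|A\|_F^2}$, which holds for symmetric $A$ with $\|A\|_{\rm op}\le1/2$. Together with (12), they give, for $|H|\le D$,
$$\mathbb E_0\mathcal L_H^2\le\exp\Big(\frac{N|H|^2}{s^2}+\frac{8n\rho^2|H|}s\Big)\le p^{|H|/6}.\tag{13}$$

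**Step 4 (Random placement).** Give each template coordinate its own block of $q=\lfloor p/B\rfloor$ columns, and place it uniformly in that block. Fill all other columns with independent standard Gaussians. Let $P_1$ be the resulting mixture and $\mathcal L$ its likelihood ratio.

Under $P_0$, the columns are independent given $Y$. Write $\mathcal L=\sum_{J\subseteq[p]}\mathcal L^{=J}$ for the orthogonal Hoeffding decomposition in the columns, conditional on $Y$. The law of $Y$ is the same under $P_0$ and $P_1$, so $\mathcal L^{=\emptyset}=1$. Every $f\in\mathcal V_D$ is orthogonal to the components with $|J|>D$. By Cauchy–Schwarz,
$$(\mathbb E_1f-\mathbb E_0f)^2\le\operatorname{Var}_0f\sum_{1\le|J|\le D}\mathbb E_0(\mathcal L^{=J})^2 .$$

A placement contributes to $\mathcal L^{=J}$ only if it uses every column of $J$. So $J$ must contain one column from each block of some template set $H$. There are $q^{|H|}$ such sets $J$, and each is used with probability $q^{-|H|}$. When it is used, the contribution is the top Hoeffding component of $\mathcal L_H(Y,X_J)$, whose squared norm is at most $\mathbb E_0\mathcal L_H^2$.

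By (13) and $B/q\le2p^{-1/3}$,
$$\sum_{1\le|J|\le D}\mathbb E_0(\mathcal L^{=J})^2\le\sum_{d\ge1}\binom Bd\Big(\frac{p^{1/6}}q\Big)^d\le e^{2p^{-1/6}}-1 .$$
∎
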